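# Large-scale convex optimization without a prox-function: a fractional memory method and the exact complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror Descent and non-Euclidean level methods owe their dimension-independent rates to a prox-function fitted to the feasible set. We determine what can be achieved when no such function is supplied and the set is accessible only through polynomially many oracle calls. Lipschitz constants are measured in the norm induced by the set, and the lower bounds concern high dimensions. (a) If the symmetrized set is within a factor $K>1$ of an unknown ellipsoid, the number of subgradients needed for accuracy $\epsilon$ is of exact order $\epsilon^{-\pi/\arcsin(1/K)}$. An optimal method places a linear optimization step between two fractional integrations; it is affine invariant and stores $O(\ln^2(1/\epsilon))$ vectors. (b) On sets admitting an unknown prox-function with complexity parameter at most $\Theta$, the optimal exponent is finite and, for large $\Theta$, of order $\Theta$. (c) For every class of norms closed under linear substitutions, $\ell_2$-sums and limits, we find the optimal error within a factor of 4, up to an arbitrarily small enlargement of the class. If deterministic methods with full knowledge of the set have a dimension-independent rate on such a class, then a dimension-independent polynomial rate is attainable without a prox-function.

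## 1 Introduction

When the dimension $n$ of a nonsmooth convex problem

$$\min_x\{f(x):x\in X\}\tag{1}$$

is very large, one wants a method with cheap steps whose number does not depend on $n$. Mirror Descent [20] and the NERML method of Ben-Tal and Nemirovski [4] provide this once they are given a *setup*: a continuously differentiable function $\omega$ that is strongly convex on $X$ with some parameter $\kappa$. For a 1-Lipschitz objective they need $O(1)\Theta/\epsilon^2$ steps, where

$$\Theta=\Omega/\kappa,\qquad \Omega=\max_{x,y\in X}\,[\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle].$$

Good setups for three domains are given in [4], where it is also observed that $\omega$ could in principle be optimized for any $X$.

This leaves the adjustment to the geometry to the user. *Can the method do it by itself?* We study *setup-free* methods, which learn about $X$ only by calling an oracle. As in [4, Section 4], we use the intrinsic norm $\|\cdot\|$ with unit ball $B=\frac12(X-X)$. Our results are as follows.

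**A.** Suppose that $E\subseteq B\subseteq KE$ for an unknown ellipsoid $E$ and a known $K>1$. An explicit setup-free method solves (1) within accuracy $\epsilon$ in

$$C(K)\,\epsilon^{-\pi/\arcsin(1/K)}$$

steps. A step needs one subgradient, at most three calls to the oracle for $X$, and $O(n\ln^2(1/\epsilon))$ arithmetic operations. In high dimensions, no deterministic or randomized method making polynomially many calls to the oracle for $X$ improves on this order. The exponent tends to 2 as $K\to1$, equals 4 for $K=\sqrt2$, and equals 6 for $K=2$. If $E$ were known, $O(1)K^2/\epsilon^2$ steps would suffice.

**B.** Suppose only that $X$ admits *some* setup with $\Omega/\kappa\le\Theta$. Then $(8/\epsilon)^{O(1)\Theta}$ steps of a setup-free method suffice in every dimension. The exponent has to grow linearly with $\Theta$.

**C.** For every class of domains with natural stability properties, the best error of a setup-free method is given, within a factor of 4, by an extremal problem on *monotone bases*. This holds up to an arbitrarily small enlargement of the class. It leads to a dichotomy: either a cheap setup-free method converges at a dimension-independent polynomial rate, or no deterministic method has a dimension-independent rate, even with complete knowledge of $X$.

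Thus dimension independence survives the loss of the prox-function, and the price is paid in the exponent. The upper bounds also cover saddle point problems and monotone variational inequalities.

Nearly optimal setups are known to exist in great generality [21, 22], and they yield affine-invariant complexity bounds [2]. The general construction of Gatmiry, Schneider and Jegelka [10], however, takes time exponential in $n$. The bounds for general geometries in [6] are information-theoretic. The efficient methods of [17, 18], and the methods based on linear optimization in [16, 23], work with a given Euclidean or $\ell_p$ structure. If $X$ itself is uniformly convex, its gauge can serve as a setup; our domains may be polytopes.

The closest results in spirit concern learning and games with an optimization oracle. Hazan and Koren [12] show that such an oracle does not make online learning efficient in general. Assos et al. [1] obtain bounds exponential in a sequential dimension, which in our setting is a power of $1/\epsilon$. We know of no earlier setup-free method with a dimension-independent polynomial rate in case A or B.

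Our proofs borrow several ideas. Power estimates for bases in uniformly convex spaces are due to V. and N. Gurarii [11] and to James [15]. The extremal basis in case A is Babenko's [3], and we estimate it by the argument of Helson and Szegő [13]. Hiding a chain of directions by randomization is a standard device [19, 24], which we apply to the domain as well as to the objective. Reading an algorithm off the multipliers of a worst-case problem is in the spirit of [8]. We handle the constraint $x\in X$ by the reduction of [7].

Section 2 presents the explicit method and its optimality, and Section 3 its implementation with restricted memory. Section 4 develops the general theory. The proofs are collected in the Appendix.

**Notation.** A *solid* is a convex compact set with nonempty interior, and "symmetric" means symmetric about the origin. The norm conjugate to $\|\cdot\|$ is

$$\|\theta\|_*=\tfrac12\Big[\max_{x\in X}\langle\theta,x\rangle-\min_{x\in X}\langle\theta,x\rangle\Big].$$

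In $\mathbf R^T$, the $e_t$ are the coordinate vectors, $\Delta_T$ is their convex hull, and $\Pi_k$ replaces all coordinates after the $k$-th by zeros. Each $O(1)$ is a positive absolute constant.

## 2 The basic fractional memory method

### 2.1 The algorithm

**The purpose.** We are given a solid $X\subset\mathbf R^n$ and a First Order oracle which, at $x\in X$, returns a vector $g(x)$ with $\|g(x)\|_*\le1$. We seek points $x_1,\dots,x_T\in X$ and weights $\lambda\in\Delta_T$ with a small *residual*

$$\mathrm{Res}=\max_{u\in X}\sum_t\lambda_t\langle g(x_t),x_t-u\rangle .$$

Let $\bar x=\sum_t\lambda_tx_t$. If $g(x)\in\partial f(x)$, then $f(\bar x)-\min_Xf\le\mathrm{Res}$. In the same way, the residual bounds the duality gap of $\bar x$ in a saddle point problem and its weak gap in a monotone variational inequality [4, Section 4].

We fix $x_0\in X$ and $D\ge\max_{u\in X}\|u-x_0\|$. One can always take $D=2$. For symmetric $X$ one can take $x_0=0$ and $D=1$.

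**The domain oracle** performs two operations.

**(D.1)** Given $\theta$, it returns a maximizer of $\langle\theta,\cdot\rangle$ on $X$.

**(D.2)** Given $z$, it returns $x\in X$ and $\nu$ such that $\|\nu\|_*\le1$ and $\langle\nu,z-u\rangle\ge\|z-x\|$ for all $u\in X$.

In (D.2), $x$ is a point of $X$ nearest to $z$, and $\nu$ certifies this. For symmetric $X$ the operation is a rescaling: $x=z/\max[1,\|z\|]$, with $\nu=0$ if $z\in X$ and $\nu\in\partial\|z\|$ otherwise.

If $x^\pm$ are the answers of (D.1) to $\pm\theta$, then

$$J(\theta)=\tfrac12\|\theta\|_*\,(x^+-x^-)$$

is computable from them and is a subgradient of $\frac12\|\cdot\|_*^2$ at $\theta$.

**The method** has parameters $\alpha\in(0,\frac12)$, $\rho>0$ and $T$. Define

$$\sum_{j\ge0}a_jz^j=(1-z)^{-\alpha},\qquad w_t=\sum_{s=T}^{2T-1}a_{s-t},\qquad W=\sum_{t=1}^Tw_t,\qquad\lambda_t=\frac{w_t}{W}.$$

Convolution with the positive sequence $(a_j)$ is discrete integration of order $\alpha$.

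> **Fractional memory method.** For $t=1,\dots,T$:
>
> 1. Set $z_t=x_0-\dfrac{\rho}{w_t}\displaystyle\sum_{s=1}^{t-1}a_{t-1-s}\,y_s$.
> 2. Apply (D.2) to $z_t$ to get $(x_t,\nu_t)$, and set $g_t=g(x_t)+\nu_t$.
> 3. Set $y_t=J\Big(\displaystyle\sum_{s=1}^ta_{t-s}\,g_s\Big)$.
>
> Output $\bar x=\sum_t\lambda_tx_t$.

The method never identifies points with linear forms, so it is affine invariant.

On the Euclidean ball $J$ is the identity, and in the limit $\alpha=\frac12$ the two integrations compose to the usual sum of subgradients. In case A, the map $J$ may be discontinuous and may turn a vector through an angle of up to $\frac\pi2-\arcsin(1/K)$ in the unknown Euclidean structure. At low frequencies the two integrations add a phase lag $\pi\alpha$. The choice of $\alpha$ below makes these two angles add up to a right angle.

### 2.2 Convergence analysis

Call $X$ *$K$-ellipsoidal* if $E\subseteq B\subseteq KE$ for some symmetric ellipsoid $E$, and put

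$$\alpha(K)=\frac1\pi\arcsin\frac1K .$$

Let $H(X)\ge\pi$ be the norm of the discrete Hilbert transform $(\mathcal H\theta)_s=\sum_{j\ne0}\theta_{s+j}/j$, acting on two-sided sequences in $\mathbf R^n$ with the norm $(\sum_s\|\theta_s\|_*^2)^{1/2}$.

**Theorem 2.1.** (i) *Let $X$ be $K$-ellipsoidal, $K>1$. With $\alpha=\alpha(K)$ and $\rho=D/(4K\sqrt{\cos\pi\alpha})$,*

$$\mathrm{Res}\le\frac{4DK}{\alpha\sqrt{\cos\pi\alpha}}\;T^{-\alpha}.$$

(ii) *Let $H(X)\le H$. With $\alpha=1/(4H)$ and $\rho=D/4$,*

$$\mathrm{Res}\le\frac{8D}{\alpha}\,T^{-\alpha}.$$

For fixed $p\in(1,\infty)$, the quantity $H(X)$ is bounded independently of $n$ for the unit balls of the $\ell_p$ and Schatten $p$-norms, by their UMD property [14, Chapter 5]. The same then holds for their central sections and linear images, and for every solid whose $B$ is within a fixed factor of one of these. The UMD property was used in online learning in [9], through a special function attached to the norm. Here only the number $H$ is needed.

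### 2.3 Optimality of the method

A *setup-free method* is a deterministic or randomized procedure that knows $n$, $x_0$ and the family from which $X$ is taken. It may perform any computation, but it learns about $X$ and $f$ only from the oracles. Its First Order calls and its output lie in $X$.

In the lower bounds, $f$ is convex with subgradients of $\|\cdot\|_*$-norm at most 1, and the First Order oracle also returns $f(x)$. We also allow a much stronger operation on the domain.

**(D.3)** Given any convex $\psi:\mathbf R^n\to\mathbf R$, the oracle returns a minimizer $x$ of $\psi$ on $X$ and a vector $\theta\in-\partial\psi(x)$ normal to $X$ at $x$.

Thus the prox-mapping of any function the method can write down costs one call. When a domain call has several correct answers, the oracle may choose among them, and its choice may depend on earlier calls.

**Theorem 2.2.** *Let $K>1$, let $T,Q$ be positive integers, and let $n\ge C(K)\,T^6\ln(2QT)$, where $C(K)$ depends only on $K$. There is a random problem (1) with a symmetric $K$-ellipsoidal domain in $\mathbf R^n$ that has the following property. Every setup-free method with fewer than $T$ First Order calls and at most $Q$ domain calls has error at least $\frac13T^{-\alpha(K)}$ with probability at least $0.9$.*

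For fixed $T$, the number $Q$ may be exponential in $n$. Theorems 2.1 and 2.2 together give the following conclusion.

> *In the large-scale case, the complexity of setup-free minimization on $K$-ellipsoidal domains is $\epsilon^{-\pi/\arcsin(1/K)}$, within factors depending only on $K$.*

## 3 Implementation issues

As written, the method keeps all the vectors $g_s$ and $y_s$. This can be avoided by the familiar approximation of a power kernel with a sum of exponentials (cf. [5]).

**Proposition 3.1.** *Let $T\ge2$. In either case of Theorem 2.1, the coefficients $a_j$ in steps 1 and 3 can be replaced with $\tilde a_j=\sum_{i=1}^mb_ir_i^{\,j}$, where $b_i\ge0$, $r_i\in[0,1]$ and $m\le C\ln^2T$, at the cost of a factor $3/2$ in the bound on the residual. The constant $C$ depends only on $K$ in case (i) and is absolute in case (ii).*

Convolution with $(r^j)$ is the recursion $v_t=rv_{t-1}+g_t$. The modified method therefore stores $O(\ln^2T)$ vectors and spends $O(n\ln^2T)$ arithmetic operations per step, in addition to the oracle calls.

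## 4 Extensions

### 4.1 Stable classes and monotone bases

**Definition 4.1.** A *stable class* $\mathcal C$ is a family of seminorms on the spaces $\mathbf R^m$, $m\ge1$, which contains the absolute value on $\mathbf R$ and is closed under

- linear substitutions $N\mapsto N\circ A$;
- the operation $(N_1,N_2)\mapsto(N_1^2+N_2^2)^{1/2}$;
- pointwise limits.

A solid is *of class* $\mathcal C$ if its norm $\|\cdot\|_*$ belongs to $\mathcal C$. The enlargement $\mathcal C^\delta$ consists of the seminorms $N'$ with $N\le N'\le(1+\delta)N$ for some $N\in\mathcal C$.

Every stable class contains the Euclidean seminorms, and $\mathcal C^\delta$ is again stable. For example, the seminorms lying between $|\cdot|$ and $K|\cdot|$ for some Euclidean seminorm $|\cdot|$ form a stable class. Its solids are exactly the $K$-ellipsoidal ones.

A seminorm $N$ on $\mathbf R^T$ is *monotone* if $N(\Pi_kc)\le N(c)$ for all $k$ and $c$. The quantity governing setup-free optimization is

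$$\epsilon_T(\mathcal C)=\max\Big\{\min_{\lambda\in\Delta_T}N(\lambda)\ :\ N\in\mathcal C\text{ is monotone on }\mathbf R^T,\ N(e_t)\le1\ \forall t\Big\}.\tag{2}$$

For Euclidean seminorms, monotonicity means orthogonality of the $e_t$, and (2) gives the classical value $T^{-1/2}$.

### 4.2 The general scheme

A *scheme of length $T$* consists of positive weights $\lambda\in\Delta_T$, numbers $A_1,\dots,A_T\ge0$, and finitely many *terms* $(k_i,c_i)$ with $1\le k_i<T$ and $c_i\in\mathbf R^T$. Its *value* is $(\sum_tA_t)^{1/2}$. It is *valid* for a seminorm $N$ on $\mathbf R^T$ if

$$N(\lambda)^2+\sum_i\big[N(c_i)^2-N(\Pi_{k_i}c_i)^2\big]\le\sum_tA_tN(e_t)^2.\tag{3}$$

It is valid for a class if it is valid for all members of the class on $\mathbf R^T$.

A scheme of value $\epsilon$ defines a method. Put $\eta=D/(2\epsilon)$ and

$$z_t=x_0+\frac{\eta}{\lambda_t}\sum_{i:\,k_i<t}c_{it}\,J\Big(\sum_{s\le k_i}c_{is}g_s\Big),\tag{4}$$

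and obtain $x_t$ and $g_t$ from $z_t$ as in step 2 above. The vector $g_T$ is never used, so $T-1$ First Order calls suffice.

**Proposition 4.1.** *Suppose the scheme is valid for all seminorms $c\mapsto\|\sum_tc_t\theta_t\|_*$ with $\theta_1,\dots,\theta_T\in\mathbf R^n$. Then method (4) has $\mathrm{Res}\le2D\epsilon$.*

Our main general result says that these methods are optimal within the factor $2D\le4$.

**Theorem 4.1.** *Let $\mathcal C$ be a stable class and $T\ge1$.*

(i) *For every $\epsilon>\epsilon_T(\mathcal C)$ there are $\delta>0$ and a scheme of length $T$ and value at most $\epsilon$ that is valid for $\mathcal C^\delta$. Hence $\mathrm{Res}\le4\epsilon$ is attained on all solids of class $\mathcal C^\delta$ with $T-1$ First Order calls and a number of domain calls independent of $n$.*

(ii) *Let $\delta\in(0,1)$, $Q\ge1$ and*

$$n\ge T+2(8/\delta)^6\,T^3\ln\big(2T(Q+T)/\delta\big).\tag{5}$$

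*There is a random problem (1) with a symmetric domain of class $\mathcal C^\delta$ in $\mathbf R^n$ on which every setup-free method with at most $T-1$ First Order calls and $Q$ domain calls has error at least $\epsilon_T(\mathcal C)-\delta$ with probability at least $1-\delta$.*

### 4.3 A dichotomy

We say that $T$ calls are *necessary* for accuracy $\epsilon$ on a family of solids if the following holds for some $C'$, all $Q\ge1$ and all $n\ge C'\ln(2Q)$. There is a random problem in $\mathbf R^n$, with domain in the family, on which every setup-free method with fewer than $T$ First Order calls and at most $Q$ domain calls has error exceeding $\epsilon$ with probability at least $0.9$.

Define

$$\alpha(\mathcal C)=\sup_{T\ge2}\frac{\ln(1/\epsilon_T(\mathcal C))}{\ln T}\in[0,\tfrac12].$$

**Theorem 4.2.** *Let $\mathcal C$ be a stable class.*

(i) *Let $0<\beta<\alpha(\mathcal C)$. There are $\delta>0$ and $C$, depending only on $\mathcal C$ and $\beta$, such that for each $\epsilon\in(0,\frac13)$ a deterministic setup-free method attains $\mathrm{Res}\le\epsilon$ on all solids of class $\mathcal C^\delta$ in at most $C\epsilon^{-1/\beta}$ steps. It stores at most $C\ln(1/\epsilon)$ vectors, and a step takes on average at most $C$ domain calls and $Cn$ arithmetic operations. On the other hand, $\lfloor(3\epsilon)^{-1/\alpha(\mathcal C)}\rfloor$ calls are necessary on the solids of class $\mathcal C^{\delta'}$, for every $\delta'>0$.*

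(ii) *Let $\alpha(\mathcal C)=0$. For every $S$ there is a symmetric solid of class $\mathcal C$ on which no deterministic method with $S$ First Order calls guarantees accuracy $1/8$, even if it knows the solid completely.*

### 4.4 Domains admitting a good setup

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $\Theta\ge C$ and $\epsilon\in(0,\frac18)$, and consider all solids that admit a setup with $\Omega/\kappa\le\Theta$ with respect to their intrinsic norm.*

(i) *A single deterministic setup-free method attains $\mathrm{Res}\le\epsilon$ on all of them in at most $(8/\epsilon)^{C\Theta}$ steps. Its memory and cost per step are as in Theorem 4.2(i), with constants depending only on $\Theta$.*

(ii) *At least $(8\epsilon)^{-c\Theta}$ calls are necessary.*

**Discussion.** The parameter $\Theta$ multiplies the complexity when the setup is given and moves into the exponent when it is not. This quantifies the value of the setups of [4]. For the simplex and the spectahedron $\Theta$ is of order $\ln n$, so Theorem 4.3(i) is no substitute for the entropy setups.

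The schemes behind Theorems 4.1–4.3 come from a compactness argument, and we give no estimate of their number of terms. The method of Section 2 is fully explicit. All oracles are assumed exact.

## References

1. Assos, A., Attias, I., Dagan, Y., Daskalakis, C., Fishelson, M.: Online learning and solving infinite games with an ERM oracle. COLT (2023)
2. d'Aspremont, A., Guzmán, C., Jaggi, M.: Optimal affine-invariant smooth minimization algorithms. SIAM J. Optim. **28** (2018)
3. Babenko, K.I.: On conjugate functions. Dokl. Akad. Nauk SSSR **62** (1948)
4. Ben-Tal, A., Nemirovski, A.: Non-Euclidean restricted memory level method for large-scale convex optimization. Math. Program. **102**, 407–456 (2005)
5. Beylkin, G., Monzón, L.: Approximation by exponential sums revisited. Appl. Comput. Harmon. Anal. **28** (2010)
6. Bullins, B., Guzmán, C., Martínez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)
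7. Cutkosky, A., Orabona, F.: Black-box reductions for parameter-free online learning in Banach spaces. COLT (2018)
8. Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. **145** (2014)
9. Foster, D., Rakhlin, A., Sridharan, K.: ZigZag: a new approach to adaptive online learning. COLT (2017)
10. Gatmiry, K., Schneider, J., Jegelka, S.: Computing optimal regularizers for online linear optimization. arXiv:2410.17336 (2024)
11. Gurarii, V.I., Gurarii, N.I.: Bases in uniformly convex and uniformly smooth Banach spaces. Izv. Akad. Nauk SSSR Ser. Mat. **35** (1971)
12. Hazan, E., Koren, T.: The computational power of optimization in online learning. STOC (2016)
13. Helson, H., Szegő, G.: A problem in prediction theory. Ann. Mat. Pura Appl. **51** (1960)
14. Hytönen, T., van Neerven, J., Veraar, M., Weis, L.: Analysis in Banach Spaces, Vol. I. Springer (2016)
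15. James, R.C.: Super-reflexive spaces with bases. Pacific J. Math. **41** (1972)
16. Lan, G.: The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550 (2013)
17. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
18. Martínez-Rubio, D., Guzmán, C.: Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701 (2026)
19. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10** (1994)
20. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
21. Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. **20** (1975)
22. Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. NIPS (2011)
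23. Thekumparampil, K., Jain, P., Netrapalli, P., Oh, S.: Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. NeurIPS (2020)
24. Woodworth, B., Srebro, N.: Lower bound for randomized first order convex optimization. arXiv:1709.03594 (2017)

## 5 Appendix: Proofs

### 5.1 Proof of Proposition 4.1

By (D.2), we have $\|g_t\|_*\le2$ and, for $u\in X$,

$$\langle g_t,z_t-u\rangle\ge\langle g(x_t),z_t-u\rangle+\|z_t-x_t\|\ge\langle g(x_t),x_t-u\rangle .$$

Put $N(c)=\|\sum_tc_tg_t\|_*$. Using (4), the subgradient inequality for $J$, and (3), we get

$$\begin{aligned}\sum_t\lambda_t\langle g_t,z_t-x_0\rangle&=\eta\sum_i\Big\langle\sum_{t>k_i}c_{it}g_t,\ J\Big(\sum_{s\le k_i}c_{is}g_s\Big)\Big\rangle\\&\le\frac\eta2\sum_i\big[N(c_i)^2-N(\Pi_{k_i}c_i)^2\big]\le2\eta\epsilon^2-\frac\eta2N(\lambda)^2 .\end{aligned}$$

Also $\sum_t\lambda_t\langle g_t,x_0-u\rangle\le DN(\lambda)$. Hence, for every $\eta>0$,

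$$\mathrm{Res}\le2\eta\epsilon^2+\frac{D^2}{2\eta}.\tag{6}$$

For $\eta=D/(2\epsilon)$ the right-hand side is $2D\epsilon$. □

### 5.2 Proof of Theorem 2.1

**The coefficients.** The numbers $a_j=\alpha(\alpha+1)\cdots(\alpha+j-1)/j!$ are the moments of the Beta$(\alpha,1-\alpha)$ distribution. They therefore form a convex sequence decreasing from 1 to 0. They are $O(j^{\alpha-1})$, hence square summable. Since $1+\alpha/i\ge(1+1/i)^\alpha$,

$$a_j=\frac\alpha j\prod_{i=1}^{j-1}\Big(1+\frac\alpha i\Big)\ge\alpha j^{\alpha-1}\qquad(j\ge1).$$

The mean of the $T^2$ indices $s-t$ occurring in $W$ is $T-1$. By Jensen's inequality,

$$W\ge T^2a_{T-1}\ge T^2a_T\ge\alpha T^{1+\alpha}.\tag{7}$$

**The key inequality.** Take arbitrary $g_1,\dots,g_T\in\mathbf R^n$, put $g_t=0$ for the other integers $t$, and define the past and future integrals

$$P_s=\sum_{j\ge0}a_jg_{s-j},\qquad F_s=\sum_{j\ge0}a_jg_{s+1+j}\qquad(s\in\mathbf Z).$$

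Then $P_s=0$ for $s\le0$, and $F_s=0$ for $s\ge T$. We claim that

$$\sum_{s=1}^{T-1}\big[\|P_s-\mu F_s\|_*^2-\|P_s\|_*^2\big]+b\sum_{s\ge T}\|P_s\|_*^2\le M\sum_t\|g_t\|_*^2,\tag{8}$$

where

- in case (i), $\mu=\cos\pi\alpha$, $b=\mu^2$ and $M=4K^2\mu$;
- in case (ii), $\mu=1$, $b=\frac12$ and $M=8$.

Write $\hat g(\xi)=\sum_tg_te^{it\xi}$ for $0<\xi<2\pi$. Since $1-e^{i\xi}=2\sin(\xi/2)\,e^{i(\xi-\pi)/2}$,

$$\hat P=(2\sin\tfrac\xi2)^{-\alpha}e^{i\alpha(\pi-\xi)/2}\,\hat g,\qquad\hat F=e^{-i\psi}\hat P,\qquad\psi=\xi+\alpha(\pi-\xi).\tag{9}$$

*Case (i).* Choose a Euclidean norm with $|\cdot|\le\|\cdot\|_*\le K|\cdot|$. We have $K^2(1-\mu^2)=1$, and so

$$K^2|1-\mu e^{-i\psi}|^2-1=2K^2\mu\,(\cos\pi\alpha-\cos\psi).$$

For $0<\xi\le\pi$,

$$\cos\pi\alpha-\cos\psi=2\sin\frac{\psi+\pi\alpha}2\,\sin\frac{(1-\alpha)\xi}2\le2\sin\frac\xi2 .$$

The two ends of this inequality are invariant under $\xi\mapsto2\pi-\xi$, so it holds for all $\xi$. Since $(2\sin\frac\xi2)^{1-2\alpha}\le2$, Parseval's identity and (9) give

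$$\sum_{s\in\mathbf Z}\big[K^2|P_s-\mu F_s|^2-|P_s|^2\big]\le4K^2\mu\sum_t|g_t|^2 .$$

The terms with $s\le0$ are nonnegative. Those with $1\le s<T$ dominate the corresponding terms of (8). For $s\ge T$ the term equals $K^2\mu^2|P_s|^2\ge\mu^2\|P_s\|_*^2$. This proves (8).

*Case (ii).* The Fourier multiplier of $\mathcal H$ is $-i(\pi-\xi)$. By (9), the shifted sequence $F'_s=F_{s-1}$ equals $\exp(\alpha\mathcal H)P$. Moreover,

$$F'_s-F_s=g_s+\sum_{j\ge1}(a_j-a_{j-1})g_{s+j},$$

and the absolute values of these coefficients sum to 2. In the sequence norm of Section 2.2, therefore,

$$\|P-F\|\le(e^{1/4}-1)\|P\|+2\|g\|\le\tfrac12\|P\|+2\|g\|.$$

Squaring gives

$$\sum_{s\in\mathbf Z}\big[\|P_s-F_s\|_*^2-\|P_s\|_*^2\big]+\tfrac12\|P\|^2\le8\|g\|^2 .$$

The brackets are nonnegative for $s\le0$ and vanish for $s\ge T$, so (8) follows.

**The scheme.** We have $\sum_{s=T}^{2T-1}P_s=W\sum_t\lambda_tg_t$, and hence

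$$\sum_{s\ge T}\|P_s\|_*^2\ge\frac{W^2}T\Big\|\sum_t\lambda_tg_t\Big\|_*^2 .$$

For $1\le s<T$, let $k_s=s$, and let $c_s$ be the coefficient vector of $W^{-1}\sqrt{T/b}\,(P_s-\mu F_s)$ as a combination of $g_1,\dots,g_T$. Then (8) implies (3) with $A_t=MT/(bW^2)$. By (7), the value of this scheme is

$$\frac TW\sqrt{M/b}\le\frac1\alpha\sqrt{M/b}\;T^{-\alpha}.$$

Since $J$ is positively homogeneous, (4) is the fractional memory method with $\rho=D\mu/(2\sqrt{bM})$. This is the stated $\rho$ in both cases, and Proposition 4.1 gives the stated bounds. □

### 5.3 Proof of Proposition 3.1

Suppose that $|\tilde a_j-a_j|\le\vartheta:=\mu/(2T^2)$ for $0\le j\le T$, and replace $a_j$ with $\tilde a_j$ in the first sum of (8). Put $G=\sum_t\|g_t\|_*$. Each norm in that sum is at most $G$ and changes by at most $\vartheta G$. The sum therefore changes by at most

$$6T\vartheta G^2\le3\mu\sum_t\|g_t\|_*^2\le M\sum_t\|g_t\|_*^2 .$$

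So the modified scheme is valid with the $A_t$ doubled. By (6) with $\eta$ unchanged, the bound on the residual grows by the factor $3/2$.

To construct $\tilde a_j$, split $[0,1]$ at the points $1-2^{-i}$, $1\le i\le\lceil\log_2T\rceil$. On each piece, replace the Beta distribution with its $p$-point Gauss quadrature. This is a nonnegative measure with the same moments of orders less than $p$. Let $\tilde a_j$ be the moments of the resulting measure on $[0,1]$.

Consider a piece of length $l$ and the complex disc of radius $3l/2$ about its midpoint. On this disc $|r|\le1+1/T$, so $|r^j|\le e$ for $j\le T$. By Cauchy's estimates, the Taylor polynomial of degree $p-1$ approximates $r^j$ on the piece within $\frac32e\,3^{-p}$. Hence $|\tilde a_j-a_j|\le e\,3^{1-p}$, and $p=O(1)\ln(2T/\mu)$ suffices. □

### 5.4 Hiding a monotone basis in the domain

Let $N$ be a monotone seminorm on $\mathbf R^T$ with $N(e_t)\le1$, and put $\epsilon_0=\min_{\Delta_T}N\le1$. By the minimax theorem there is $u\in\mathbf R^T$ with $\langle\cdot,u\rangle\le N$ and $\min_tu_t\ge\epsilon_0$. By monotonicity,

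$$u_t\ge\epsilon_0\ \ \forall t,\qquad\langle c,\Pi_ku\rangle\le N(c)\ \ \forall c,k.\tag{10}$$

**Lemma 5.1.** *Let $\delta\in(0,1)$, $\zeta=\delta/8$, and let $n$ satisfy (5). Let $V=[v_1,\dots,v_T]$ be a uniformly distributed orthonormal frame in $\mathbf R^n$. There is a problem (1) depending on $V$, with symmetric $X$, such that:*

(a) *$(1-\zeta)\bar h\le\|\cdot\|_*\le(1+\delta)(1-\zeta)\bar h$, where $\bar h(\theta)^2=\zeta^2\|\theta\|_2^2+N(V^\top\theta)^2$;*

(b) *every setup-free method with at most $T-1$ First Order calls and $Q$ domain calls has error at least $\epsilon_0-\delta$ with probability at least $1-\delta$.*

*Proof.* **The problem.** Put $\gamma=\zeta/T$, $b_j=1-j\gamma$ and $\tau=\zeta^3T^{-3/2}$. For $0\le k\le T$ define

$$m_k(\theta)=\max\Big[\zeta^2\|\theta\|_2,\ \max_{1\le j\le k}b_jN(\Pi_jV^\top\theta)\Big],\qquad h_k(\theta)=\big(\zeta^2\|\theta\|_2^2+m_k(\theta)^2\big)^{1/2}.$$

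Let $X_k$ be the symmetric solid with support function $h_k$. It depends only on $v_1,\dots,v_k$, and $X_0\subseteq\dots\subseteq X_T$. Set $X=X_T$, so that $\|\cdot\|_*=h_T$.

Monotonicity of $N$ gives $(1-\zeta)\bar h\le h_T\le\sqrt{1+\zeta^2}\,\bar h$, which implies (a). Since $N\le\|\cdot\|_1$, we have $h_T\le2\sqrt T\|\cdot\|_2$, and so $\|x\|_2\le2\sqrt T$ on $X$.

Let

$$f_k(x)=\frac1{1+\zeta}\max_{t\le k}\,[-\langle v_t,x\rangle-t\gamma],\qquad f=f_T.$$

Since $h_T(v_t)\le1+\zeta$, the subgradients of $f$ have norm at most 1. By (10), the point $x_*=b_TVu$ satisfies $\langle\theta,x_*\rangle\le h_T(\theta)$ for all $\theta$. Thus $x_*\in X$, and

$$(1+\zeta)\min_Xf\le-(1-\zeta)\epsilon_0.\tag{11}$$

**A simulated run.** Fix the random seed of the method. *Stage $k$* is the period during which exactly $k$ First Order calls have been answered. In stage $k$ we answer domain calls, by a fixed rule, as if the domain were $X_k$; for (D.2) we use the rescaling of Section 2.1. We answer the next First Order call according to $f_{k+1}$, using the smallest maximizing index.

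Each domain answer in stage $k$ comes with a pair $(x,\theta)$ such that $x\in X_k$ and $\langle\theta,x\rangle=h_k(\theta)$. In (D.2) we take $\theta=\nu$. Since $X_k\subseteq X$, each of the three kinds of answer is also correct for $X$ provided that $h_T(\theta)=h_k(\theta)$.

The *vectors of stage $k$* are these $\theta$'s together with the point, a query or the output, that ends the stage. They are determined by $v_1,\dots,v_k$. Conditionally on $v_1,\dots,v_k$, each $v_j$ with $j>k$ is uniform on the unit sphere of an $(n-k)$-dimensional subspace. Consider the event

$$|\langle v_j,y\rangle|\le\tau\|y\|_2\quad\text{for all }k,\text{ all vectors }y\text{ of stage }k,\text{ and all }j>k.\tag{12}$$

By the standard bound for spherical caps and (5), it fails with probability at most $2T(Q+T)e^{-(n-T)\tau^2/2}\le\delta$.

**On the event (12) the simulated run is a correct run.** We argue by induction over the calls.

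Let $\theta$ belong to a domain answer of stage $k$, and let $j>k$. Since $\tau\|\theta\|_2\le\gamma\zeta^2\|\theta\|_2\le\gamma m_k(\theta)$,

$$b_jN(\Pi_jV^\top\theta)\le b_jN(\Pi_kV^\top\theta)+(j-k)\tau\|\theta\|_2\le\Big[\frac{b_j}{b_k}+(j-k)\gamma\Big]m_k(\theta)\le m_k(\theta).$$

Thus $h_T(\theta)=h_k(\theta)$, and the answer is correct for $X$.

Let $x$ be the point ending stage $k$. All earlier answers were correct, so $x\in X$. Hence $|\langle v_j,x\rangle|\le2\tau\sqrt T<\gamma/2$ for $j>k$. At $x$, the pieces of $f$ with $t>k+1$ therefore lie strictly below the piece with $t=k+1$. So $f=f_{k+1}$ near $x$, and the First Order answer is correct too.

Let the actual domain oracle give the simulated answer whenever that answer is correct, and any correct answer otherwise. On the event (12), the actual and simulated runs coincide. The output $\hat x$ is produced in a stage $k<T$, so

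$$(1+\zeta)f(\hat x)\ge-\gamma/2-T\gamma\ge-2\zeta.$$

With (11), the error is at least $[(1-\zeta)\epsilon_0-2\zeta]/(1+\zeta)\ge\epsilon_0-\delta$. □

### 5.5 Proof of Theorem 2.2

Let $K'>1$ and $\alpha=\alpha(K')$. For $c\in\mathbf R^T$ put $\hat c(\xi)=\sum_tc_te^{it\xi}$ and

$$|c|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat c(\xi)|^2\,r(\xi)\,d\xi,\qquad r(\xi)=|1-e^{i\xi}|^{2\alpha-1}.$$

**Truncations.** The function $R(\xi)=\sin(\pi\alpha)\,(1-e^{i\xi})^{2\alpha-1}$ belongs to the Hardy space $H^1$, so it has no negative frequencies. Its modulus is $r\sin\pi\alpha$, and $|\arg R|\le\frac\pi2-\pi\alpha$. Hence

$$|r-R|^2\le r^2(1-2\sin^2\pi\alpha+\sin^2\pi\alpha)=r^2\cos^2\pi\alpha .$$

Write $c=p+q$ with $p=\Pi_kc$. The product $\overline{\hat p}\,\hat q$ has only positive frequencies, so

$$\Big|\frac1{2\pi}\int\overline{\hat p}\,\hat q\,r\Big|=\Big|\frac1{2\pi}\int\overline{\hat p}\,\hat q\,(r-R)\Big|\le|p|\,|q|\cos\pi\alpha .$$

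Consequently,

$$|c|^2\ge|p|^2+|q|^2-2|p|\,|q|\cos\pi\alpha\ge|p|^2\sin^2\pi\alpha,$$

that is, $|\Pi_kc|\le K'|c|$.

All the $e_t$ have the same length. The norm

$$N(c)=\max_k|\Pi_kc|\,/\,|e_1|$$

is therefore monotone, satisfies $N(e_t)=1$, and is within the factor $K'$ of a Euclidean norm.

**Convex combinations.** For $|\xi|\le\pi$ we have $2|\xi|/\pi\le|1-e^{i\xi}|\le|\xi|$. The left inequality gives $|e_1|^2\le1/(2\alpha)$. For $\lambda\in\Delta_T$ and $|\xi|\le1/T$ we have $|\hat\lambda(\xi)|\ge\cos\frac12$, so the right inequality gives

$$|\lambda|^2\ge\frac{\cos^2(1/2)}{2\pi\alpha}\,T^{-2\alpha}.$$

Thus $\min_{\Delta_T}N\ge0.49\,T^{-\alpha(K')}$.

**Conclusion.** Apply Lemma 5.1 with $\delta=c(K)T^{-1/2}$ and $K'=K/(1+\delta)$. By part (a), the domain is $K$-ellipsoidal. For a sufficiently small $c(K)\le0.1$ we have $K'>1$ and $(\alpha(K')-\alpha(K))\ln T\le0.1$ for all $T$. Since $\alpha(K)<\frac12$, the error in part (b) is at least

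$$(0.49\,e^{-0.1}-0.1)\,T^{-\alpha(K)}>\tfrac13T^{-\alpha(K)}.$$

Finally, (5) holds when $n\ge C(K)T^6\ln(2QT)$. □

### 5.6 Proof of Theorem 4.1

(i) The squares $\phi=N^2$ of the members of $\mathcal C$ on $\mathbf R^T$ form a convex cone $\mathcal Q$. Its subset $\mathcal Q_1=\{\phi\in\mathcal Q:\phi(e_t)\le1\ \forall t\}$ is compact for locally uniform convergence, by the Arzelà–Ascoli theorem and closedness of $\mathcal C$. The monotone members of $\mathcal Q_1$ form a compact convex set $\mathcal Q_2$. In particular, the maximum in (2) is attained.

The quantity $\phi(\lambda)$ is affine in $\phi$ and convex in $\lambda$. By the minimax theorem, some $\lambda\in\Delta_T$ satisfies $\max_{\mathcal Q_2}\phi(\lambda)=\epsilon_T(\mathcal C)^2$. Fix $\epsilon'\in(\epsilon_T(\mathcal C),\epsilon)$. After a small perturbation, $\lambda$ is positive and $\max_{\mathcal Q_2}\phi(\lambda)<\epsilon'^2$.

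The compact set $\{\phi\in\mathcal Q_1:\phi(\lambda)\ge\epsilon'^2\}$ has no monotone member. It is therefore covered by finitely many open sets $\{\phi:\phi(c_i)<\phi(\Pi_{k_i}c_i)\}$ with $c_i\ne\Pi_{k_i}c_i$. Hence

$$\sup\big\{\phi(\lambda):\ \phi\in\mathcal Q,\ \ \phi(e_t)\le1\ \forall t,\ \ \phi(c_i)\ge\phi(\Pi_{k_i}c_i)\ \forall i\big\}\le\epsilon'^2 .$$

This convex program has finitely many inequality constraints, and $\frac12\|\cdot\|_2^2$ satisfies them strictly. So there are multipliers $A_t\ge0$ and $\mu_i\ge0$ with

$$\phi(\lambda)+\sum_i\mu_i\big[\phi(c_i)-\phi(\Pi_{k_i}c_i)\big]+\sum_tA_t\,[1-\phi(e_t)]\le\epsilon'^2\qquad\forall\phi\in\mathcal Q .$$

Taking $\phi=0$ gives $\sum_tA_t\le\epsilon'^2$. Since $\mathcal Q$ is a cone, the part of the left-hand side that is linear in $\phi$ is nonpositive. This is (3) for the terms $(k_i,\sqrt{\mu_i}\,c_i)$.

Now let $N\le N'\le(1+\delta)N$ with $N\in\mathcal C$ and $\delta\le1$. Passing from $N$ to $N'$ increases the left-hand side of (3) by at most $C\delta\sum_tN(e_t)^2$, where $C$ depends only on the scheme. Replacing $A_t$ with $A_t+C\delta$ gives a scheme valid for $\mathcal C^\delta$. Its value is at most $\epsilon$ when $\delta$ is small. It remains to apply Proposition 4.1.

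(ii) Apply Lemma 5.1 to a maximizer in (2). Since $(1-\zeta)\bar h\in\mathcal C$, the domain is of class $\mathcal C^\delta$. □

### 5.7 Proof of Theorem 4.2

(i) **Products of schemes.** Take two schemes, of lengths $T$ and $T'$, valid for the same stable class, and mark the data of the second by primes. Order the coordinates of $\mathbf R^T\otimes\mathbf R^{T'}$ lexicographically.

Let $N$ be a member of the class on this space. Apply (3) for the first scheme to $N(\cdot\otimes\lambda')$. Apply (3) for the second scheme to each of the seminorms $\sqrt{A_s}\,N(e_s\otimes\cdot)$. The sum of these inequalities is (3) for the scheme with weights $\lambda\otimes\lambda'$, numbers $A_sA'_t$, and terms

$$(k_iT',\ c_i\otimes\lambda'),\qquad\big((s-1)T'+k'_i,\ \sqrt{A_s}\,e_s\otimes c'_i\big).$$

Thus lengths multiply, and so do values.

**The method.** Choose $T\ge2$ with $\epsilon_T(\mathcal C)<T^{-\beta}$. By Theorem 4.1(i), there is a scheme of value at most $T^{-\beta}$ valid for some $\mathcal C^\delta$. Let $m$ be its number of terms. Its $d$-th power yields $\mathrm{Res}\le4T^{-d\beta}$ in $T^d$ steps. We take the least $d$ for which this bound is at most $\epsilon$.

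View the steps as the leaves of a $T$-ary tree of depth $d$. Each internal node carries $m$ terms. The argument of $J$ for such a term is a combination of the weighted averages of the $g_t$ over the children of the node. The contribution of the term to (4) is constant while $t$ stays within one child.

It therefore suffices to store, for each node on the current path, $T$ averages, $m$ values of $J$, and one partial sum of (4). Each internal node costs at most $2m$ calls to (D.1) and $O((m+1)Tn)$ operations, and there are fewer than $T^d$ internal nodes. This gives the stated costs.

**Necessity.** Put $T=\lfloor(3\epsilon)^{-1/\alpha(\mathcal C)}\rfloor$. Then $\epsilon_T(\mathcal C)\ge T^{-\alpha(\mathcal C)}\ge3\epsilon$. Apply Theorem 4.1(ii) with $\min[\delta',\epsilon,0.1]$ in the role of $\delta$.

(ii) Here $\epsilon_T(\mathcal C)=1$ for all $T$. Take a maximizer $N$ in (2), and let $X\subset\mathbf R^T$ have support function $(N^2+\|\cdot\|_2^2)^{1/2}$. Then $X$ is of class $\mathcal C$ and $\|e_t\|_*<2$. In (10) we must have $u=(1,\dots,1)$, and all the points $\Pi_ku$ lie in $X$.

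Put $\gamma=1/(8(S+1))$. Split $[-2,2)$ into finitely many intervals $[a,b)$ of length at most $\gamma$, with $\frac12$ among the endpoints. Let $x^1,\dots,x^S$ be the queries and $x^{S+1}$ the output, and start with $I_0=\{1,\dots,T\}$.

Given $x^s$, choose an interval containing the largest number of the coordinates $x^s_t$, $t\in I_{s-1}$. Let $I'$ be the set of these indices.

- If the interval lies to the right of $\frac12$, put $\sigma_s=1$ and $t_s=\max I'$.
- Otherwise put $\sigma_s=-1$ and $t_s=\min I'$.

Set $I_s=I'\setminus\{t_s\}$ and $\ell_s(x)=\sigma_s(x_{t_s}-\frac12)-s\gamma$, and answer according to $\frac12\max_{r\le s}\ell_r$. If $T$ is large enough in terms of $S$, then $I_{S+1}$ contains some index $k$.

For $r>s$ we have $t_r\in I_s$, and so $\ell_r(x^s)<\ell_s(x^s)$. All answers are therefore correct for the admissible objective $f=\frac12\max_{r\le S+1}\ell_r$. We have $f(x^{S+1})\ge-\frac1{16}$. On the other hand, $t_s>k$ when $\sigma_s=1$, and $t_s<k$ when $\sigma_s=-1$, so $f(\Pi_ku)\le-\frac14$. The error exceeds $\frac18$. □

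### 5.8 Proof of Theorem 4.3

(i) For $\Lambda\ge1$, let $\mathcal M(\Lambda)$ be the class of seminorms satisfying

$$\mathbf E\,N\Big(\sum_{j=1}^r\sigma_jd_j\Big)^2\le\Lambda\sum_{j=1}^r\mathbf E\,N(d_j)^2\tag{13}$$

whenever the $\sigma_j$ are independent uniform signs and $d_j$ is a function of $\sigma_1,\dots,\sigma_{j-1}$. This is martingale type 2 in the sense of [21], and the class is clearly stable.

**A setup implies (13) with $\Lambda=O(1)\Theta$.** This is essentially known [21, 22]; we include a proof. After rescaling $\omega$ and subtracting an affine function, we may assume $\kappa=1$ and $0\le\omega\le\Theta$. Put

$$\omega^*(\theta)=\max_{x\in X}\,[\langle\theta,x\rangle-\omega(x)],\qquad\Psi(\theta)=\tfrac12[\omega^*(\theta)+\omega^*(-\theta)].$$

Then $\|\theta\|_*-\Theta\le\Psi(\theta)\le\|\theta\|_*$. The gradient of $\Psi$ takes values in $B$ and is 1-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$.

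Fix a smooth $\chi:\mathbf R\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Define

$$\Phi(\theta)=\sum_{j\in\mathbf Z}4^j\chi\big(\Psi(2^{-j}\theta)/\Theta\big).$$

The $j$-th term vanishes if $2^{-j}\|\theta\|_*\le\Theta$, and equals $4^j$ if $2^{-j}\|\theta\|_*\ge3\Theta$. Hence $\Phi(0)=0$ and $\Phi(\theta)\ge\|\theta\|_*^2/(6\Theta)^2$.

Near any $\theta\ne0$, at most two terms are nonconstant, and the gradient of each is Lipschitz with constant $O(1)/\Theta$. As $\theta\to0$, we have $\Phi(\theta)=O(\|\theta\|_*^2)$ and $\nabla\Phi(\theta)\to0$. So $\nabla\Phi$ is $O(1)/\Theta$-Lipschitz everywhere. Adding the increments one at a time, we get

$$\mathbf E\,\Phi\Big(\sum_j\sigma_jd_j\Big)\le\frac{O(1)}\Theta\sum_j\mathbf E\|d_j\|_*^2,$$

which gives (13).

**A bound on $\epsilon_T(\mathcal M(\Lambda))$.** Let $T=2^r$, let $N$ be feasible in (2) with $\epsilon_0=\min_{\Delta_T}N>0$, and take $u$ from (10).

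Choose $k$ uniformly in $\{0,\dots,T-1\}$ and locate it by bisection. The $j$-th question is whether $t_j\le k$; put $\sigma_j=1$ if so, and $\sigma_j=-1$ otherwise. The $\sigma_j$ are independent uniform signs, and $t_j$ depends only on the earlier ones. Let $d_j=(\epsilon_0/u_{t_j})\,e_{t_j}$. Then $N(d_j)\le1$, and by (10),

$$N\Big(\sum_j\sigma_jd_j\Big)\ge\Big\langle\sum_j\sigma_jd_j,\ \Pi_ku\Big\rangle=\epsilon_0\cdot\#\{j:\sigma_j=1\}.$$

Taking expectations and using (13), we get $\epsilon_0r/2\le\sqrt{\Lambda r}$.

With $r=\lceil64\Lambda\rceil$, this gives $\epsilon_T(\mathcal M(\Lambda))\le\frac14$. Theorem 4.1(i) then provides a scheme of length $2^r$ and value at most $\frac12$. Its power of order $d=\lceil\log_2(4/\epsilon)\rceil$, implemented as in Section 5.7, attains $\mathrm{Res}\le\epsilon$ in $2^{rd}\le(8/\epsilon)^r$ steps.

(ii) Let $q\ge2$ and $d\ge1$ be integers, $m=2^q$ and $T=m^d$. For $0\le j\le d$, split $\{1,\dots,T\}$ into consecutive *blocks of level $j$* of length $m^j$. For a block $I$ of level $j\ge1$ and $1\le l\le m$, let $I[l]$ be the union of its first $l$ sub-blocks of level $j-1$. Define

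$$(Sc)_{I,l}=2^{-j}\sum_{t\in I[l]}c_t,\qquad N_0(c)=\|Sc\|_q .$$

Then $N_0(e_t)^q\le\sum_{j\ge1}m2^{-jq}\le2$, and $N_0\ge2^{-d}$ on $\Delta_T$.

**Truncations.** Fix $k$, and let $I^j$ be the block of level $j$ containing $k$. Each entry of $S\Pi_kc$ is zero or equals the corresponding entry of $Sc$, except for at most $m$ entries at each level $j$. These exceptional entries equal $2^{-j}\sum_{t\in I^j,\,t\le k}c_t$.

The set $\{t\in I^j:t\le k\}$ is a disjoint union of sets $I^i[l_i]$, $1\le i\le j$. Here $l_i$ does not depend on $j$, and $l_i=0$ stands for the empty set. Put $y_i=|(Sc)_{I^i,l_i}|$, with $y_i=0$ if $l_i=0$. The exceptional entries of level $j$ are then at most $\sum_{i\le j}2^{i-j}y_i$ in absolute value, and $\|y\|_q\le N_0(c)$. By Young's inequality,

$$N_0(\Pi_kc)\le N_0(c)+2m^{1/q}\|y\|_q\le5N_0(c).$$

Thus $N(c)=\frac12\max_kN_0(\Pi_kc)$ is monotone and satisfies

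$$N(e_t)\le1,\qquad\min_{\Delta_T}N\ge2^{-d-1},\qquad\tfrac12N_0\le N\le\tfrac52N_0 .$$

**The setup.** For the domain that Lemma 5.1 builds from $N$, the norm $\|\cdot\|_*$ is within an absolute factor of

$$h(\theta)=\big(\zeta^2\|\theta\|_2^2+\tfrac14\|SV^\top\theta\|_q^2\big)^{1/2}.$$

The function $\frac12h^2$ is strictly convex. Its gradient is $(q-1)$-Lipschitz with respect to $h$, by the standard smoothness of $\frac12\|\cdot\|_q^2$. Its Legendre transform $\omega$ is therefore continuously differentiable and strongly convex, with parameter $1/(q-1)$, with respect to the norm conjugate to $h$. Since $\omega$ is half the square of that norm, $\Omega\le O(1)$ on $X$. So $X$ admits a setup with $\Omega/\kappa\le C_0q$, where $C_0$ is an absolute constant.

**Conclusion.** Take $q=\lfloor\Theta/C_0\rfloor\ge2$, choose $d\ge1$ with $2^{-d-3}\le\epsilon<2^{-d-2}$, and let $\delta=2^{-d-3}$. By Lemma 5.1, fewer than $T$ First Order calls leave an error of at least $2^{-d-1}-\delta>\epsilon$, with probability above $0.9$. Finally, $T=2^{qd}\ge(8\epsilon)^{-q}\ge(8\epsilon)^{-\Theta/(2C_0)}$. □
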